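# A Sharp Threshold for Tilting Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

A memoryless diffusion model can be tilted by any bounded reward through rejection sampling. For a Schrödinger bridge this fails, because the output depends on the input. We determine how much dependence can be tolerated. Let $\rho$ be the maximal correlation between the endpoints of the pretrained bridge, and let $\omega$ be the oscillation of the reward. If $\rho^2e^\omega<1$, we give a training-free sampler that produces exactly the tilted target and is within $\delta$ of the tilted bridge in total variation. It makes $\exp(O(\log^4(2/\delta)))$ calls to the pretrained model in expectation, in every dimension and without smoothness or convexity of the data. If $\rho^2e^\omega>1$, constant accuracy in $\mathbb R^d$ can require $e^{\Omega(d)}$ calls or $e^{\Omega(d)}$ bits of fine-tuned parameters, however these are trained.

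## 1 Introduction

Schrödinger bridges (SBs) translate a source distribution $p_0$ into a target distribution $p_1$ while staying as close as possible to a reference process (Léonard, 2014; Shi et al., 2023). Their outputs remember their inputs, which makes them useful for unpaired translation.

This memory obstructs reward alignment. Reweighting the outputs for each input by $e^r$ gives the tilted target $p_1^r\propto p_1e^r$ for a memoryless model, but not in general (Domingo-Enrich et al., 2025). Kholkin, Burnaev and Korotin (2026) therefore posed the problem of converting a pretrained bridge into the bridge from $p_0$ to $p_1^r$. They introduced Tilted Schrödinger Bridge Matching (TSBM), an alternating fine-tuning method, and proved that its exact population updates converge. Their inference-time competitors remain biased however many particles are used.

Two questions remain. Can the bias be removed without training? And does a pretrained bridge make its tilts accessible at all, as a pretrained diffusion model does for bounded rewards? We show that one threshold answers both. Our contributions are:

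1. **Theory.** The worst-case cost of tilting is independent of the dimension when $\rho^2e^\omega<1$, and exponential in it when $\rho^2e^\omega>1$ (§3). The lower bound also applies to fine-tuned models.
2. **Method.** We construct a sampler that works throughout the subcritical region (§4). It evaluates the unknown potential locally, by running the pretrained bridge back and forth, and then removes the remaining marginal bias exactly.

**Notation.** Let $\mathcal X$ and $\mathcal Y$ be two copies of $\mathbb R^d$, carrying $p_0$ and $p_1$. We equip $\mathcal V=\mathcal X\sqcup\mathcal Y$ with the measure $\mu=p_0+p_1$. Inner products and unlabelled norms of functions are those of $L^2(\mu)$. For $\psi:\mathcal V\to\mathbb R$, $x\in\mathcal X$ and $y\in\mathcal Y$, put $\Delta\psi(x,y)=\psi(y)-\psi(x)$. The map $\operatorname{clip}_a$ projects onto $[-a,a]$. The odds of a probability $p$ are $\operatorname{od}(p)=p/(1-p)\in[0,\infty]$.

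## 2 Background

**Schrödinger bridges and their tilts.** Given a reference diffusion $R$, the bridge $P=\operatorname{SB}_R(p_0,p_1)$ minimizes $\mathrm{KL}(\cdot\|R)$ among path laws with marginals $p_0,p_1$. Its tilt is $P^r=\operatorname{SB}_R(p_0,p_1^r)$. We use the standing assumption of Kholkin et al. (2026), with a bounded reward.

**Assumption 1 (Reference and reward).** The reference starts from $p_0$. Its endpoint law $p^R_{0,1}$ is equivalent to $p_0\otimes p_1$, and $\mathrm{KL}(p_0\otimes p_1\|p^R_{0,1})<\infty$. The reward is measurable with values in $[-\omega,0]$.

Write $Z=\int e^r\,dp_1$ and $w=e^r/Z$, so that $p_1^r=wp_1$ and $e^{-\omega}\le w\le e^\omega$. Both bridges exist, and their endpoint laws $\pi,\pi^r$ satisfy
$$
\pi^r=e^{\Delta\psi^*}\pi\qquad\text{for some }\psi^*\in L^1(\mu). \tag{1}
$$
See Nutz (2022, §2) and Kholkin et al. (2026, proofs of Propositions 1–2). Conditionally on the endpoints, both bridges coincide with $R$. It therefore suffices to sample endpoints.

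**The dual problem.** The potential $\psi^*$ minimizes the convex functional
$$
F(\psi)=\int e^{\Delta\psi}\,d\pi+\int\psi\,dp_0-\int\psi\,dp_1^r .
$$
Indeed, (1) gives
$$
F(\psi)-F(\psi^*)=\int(e^h-1-h)\,d\pi^r,\qquad h=\Delta(\psi-\psi^*). \tag{2}
$$
Exact TSBM is Sinkhorn's algorithm: it minimizes $F$ alternately over the values on $\mathcal Y$ and on $\mathcal X$.

**Maximal correlation.** We measure the memory of $P$ by
$$
\rho(P)=\sup_{f,g}\operatorname{Corr}_P\bigl(f(X_0),g(X_1)\bigr)\in[0,1].
$$
It vanishes exactly when $P$ is memoryless. In that case rejection sampling produces $\pi^r$ with $O(e^\omega)$ runs of the model.

## 3 The Cost of Tilting a Schrödinger Bridge

We define the sampling problem in §3.1. In §3.2 we state the threshold and the estimate behind it.

### 3.1 Tilted Sampling Problem

**Definition 1 (Tilting sampler).** A *sampler* receives $X\sim p_0$ and returns $\widehat Y$. In one *call* it may draw from $p_0$, evaluate $r$, or run $P$ forward or backward from any time and state. Its *cost* is the expected number of calls.

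The sampler is *$\delta$-accurate* if $\mathrm{TV}(\operatorname{Law}(X,\widehat Y),\pi^r)\le\delta$. It is *unbiased* if $\widehat Y\sim p_1^r$ exactly.

A sampler with $S$ *trained bits* also receives an $S$-bit string, which may depend arbitrarily on $(P,r)$ but not on $X$. It is *training-free* if $S=0$.

The trained bits model the weights of a fine-tuned controller. The effort spent on training them is not charged.

### 3.2 The Threshold

Let $\mathcal C_d(\rho,\omega)$ be the class of pairs $(P,r)$ in dimension $d$ that satisfy Assumption 1 and $\rho(P)\le\rho$.

**Theorem 1 (Sharp threshold).** Fix $\rho\in[0,1]$ and $\omega\ge0$.

**(a)** Suppose $\rho^2e^\omega<1$. For every $\delta\in(0,1)$ there is a training-free sampler that is unbiased and $\delta$-accurate on $\mathcal C_d(\rho,\omega)$ for all $d$. Its cost is at most
$$
\exp\bigl(C\log^4(2/\delta)\bigr),\qquad C=C(\rho,\omega).
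$$
It only runs $P$ from one endpoint to the other.

**(b)** Suppose $\rho^2e^\omega>1$, and let
$$
0<\delta<\frac{\rho e^{\omega/2}-1}{\rho e^{\omega/2}+1}.
$$
For all sufficiently large $d$, every sampler that is $\delta$-accurate on $\mathcal C_d(\rho,\omega)$ has cost greater than $e^{d/400}$ or more than $e^{d/400}$ trained bits. This holds even for the standard Wiener reference, marginals with densities, and a known smooth reward depending on one coordinate.

Thus an arbitrarily weak memory makes some bounded reward intractable. Conversely, an arbitrarily weak reward is intractable for some bridge with $\rho(P)<1$.

The location of the threshold has a simple explanation. Suppose that $P$ never sends a set $A$ into a set $A'$. Correlating their indicators gives
$$
\operatorname{od}(p_0(A))\operatorname{od}(p_1(A'))\le\rho^2 .
$$
Tilting multiplies the second factor by at most $e^\omega$. If the product then exceeds one, we have $p_0(A)+p_1^r(A')>1$, and the tilted bridge must use transitions that the pretrained one never makes. Below the threshold, a robust form of this calculation controls every level set of $\psi^*$.

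**Proposition 1 (Dimension-free tails).** Suppose $\rho(P)^2e^\omega\le e^{-\gamma}$ with $0<\gamma\le1$. Put $\Lambda=4\gamma^{-1}(2\omega+\log(64/\gamma))$, and normalize $\psi^*$ to have median zero under $p_0$. Then, for all $t\ge0$,
$$
\max\bigl\{p_0(|\psi^*|>t),\ p_1^r(|\psi^*|>t)\bigr\}\le5e^{-t/\Lambda}.
$$

In particular, the optimal fine-tuning energy $\mathrm{KL}(P^r\|P)=\int\Delta\psi^*\,d\pi^r$ is at most $10\Lambda$. All proofs are in Appendix A.

## 4 Multiscale Bridge Tilting

By (1), it suffices to reweight the outputs of $P$ by $e^{\psi^*}$. Without training, a value of $\psi^*$ must be computed recursively, and each stage of the recursion multiplies the cost. We therefore need an iteration with very few stages.

Fix $\delta\in(0,1)$, put $\eta=\delta^2/128$, and let $B\ge\log(20e^\omega/\eta)$. Define
$$
\lambda=e^{-2B},\qquad M=4e^{6B},\qquad J=\lceil\log_2(2e^{8B})\rceil,\qquad\theta=\frac1{2(J+1)},
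$$
$$
F_\lambda(\psi)=F(\psi)+2\lambda\int\cosh\psi\,d\mu .
$$
For $\|\psi\|_\infty\le3B$, the gradient of $F_\lambda$ is $Mg$, where $|g|\le1$ and
$$
\begin{aligned}
Mg(x)&=1-\mathbb E_\pi[e^{\Delta\psi}\mid x]+2\lambda\sinh\psi(x),\\
Mg(y)&=\mathbb E_\pi[e^{\Delta\psi}\mid y]-w(y)+2\lambda\sinh\psi(y).
\end{aligned} \tag{3}
$$

Consider the following killed walk on $\mathcal V$. From $z$, run $P$ to the opposite endpoint $z'$. Move to $z'$ with probability $e^{\Delta\psi}/M$, evaluated on this pair of endpoints. Die with probability $2\lambda\cosh\psi(z)/M$. Otherwise stay at $z$. Both probabilities are at most $1/4$.

Let $T$ be the transition operator of this walk and put $S_j=T^{2^j-1}$. The **Multiscale Update** is
$$
\Phi(\psi)=\operatorname{clip}_{3B}\Bigl(\psi+\sum_{j=0}^JS_j\operatorname{clip}_\theta\bigl(-2^{j-1}S_jg\bigr)\Bigr). \tag{4}
$$

**Proposition 2 (Geometric convergence).** Let $\kappa=\theta/(60B)$, so that $\kappa\ge1/(1440B^2)$. Whenever $\|\psi\|_\infty\le3B$ and $\|\bar\psi\|_\infty\le B$,
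$$
F_\lambda(\Phi(\psi))-F_\lambda(\bar\psi)\le(1-\kappa)\bigl(F_\lambda(\psi)-F_\lambda(\bar\psi)\bigr).
$$

This rate assumes no mixing property of $P$ or $P^r$.

An approximate potential leaves a small bias, which the **Marginal Correction** removes. Let $\mathsf{Select}(x)$ be any rule that draws $n$ independent candidates from $\pi(\cdot\mid x)$ and picks one, treating their indices symmetrically. Define two coins at each $y\in\mathcal Y$.

- *Supply coin.* Run $P$ backward from $y$ to $x'$, and run $\mathsf{Select}(x')$ with $y$ as its first candidate. Independently draw $Y''\sim p_1$ and a Bernoulli variable with mean $e^{r(Y'')}$. The coin shows heads if the first candidate is picked and this variable equals one.
- *Demand coin.* It shows heads with probability $e^{r(y)}/n$.

Toss each coin $m$ times, and let $N_1,N_2$ count the supply and demand heads. In $\mathsf{Test}_1(y)$, the first supply toss is forced to be heads, and the test passes with probability $\min(1,N_2/N_1)$. In $\mathsf{Test}_2(y)$, the first demand toss is forced instead, and the test passes with probability $\min(1,N_1/N_2)$.

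> **Algorithm 1: Multiscale Bridge Tilting**
>
> $\mathsf{Potential}_0(z)$ returns $0$.
>
> $\mathsf{Potential}_{k+1}(z)$ evaluates (4) at $z$ by Monte Carlo. Each value of $\psi$ is replaced by an average of independent runs of $\mathsf{Potential}_k$.
>
> $\mathsf{Select}(x)$ draws $n$ candidates and averages runs of $\mathsf{Potential}_K$ at each. It picks a candidate with probability proportional to the exponential of its average.
>
> On input $X$:
> 1. Set $Y\leftarrow\mathsf{Select}(X)$.
> 2. If $\mathsf{Test}_1(Y)$ passes, return $Y$.
> 3. Otherwise draw independent $Y'\sim p_1^r$, by rejection from $p_1$, until $\mathsf{Test}_2(Y')$ fails. Return this $Y'$.

The number of stages $K$ and the sample sizes are specified in Appendix A.4.

**Proposition 3 (Exact marginal).** For any symmetric rule $\mathsf{Select}$, steps 1–3 return an exact sample of $p_1^r$. It differs from $Y$ with probability at most
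$$
\mathrm{TV}(\operatorname{Law}(Y),p_1^r)+ne^\omega/\sqrt m .
$$
In expectation, these steps use $O(m)$ runs of $\mathsf{Select}$ and $O(m+e^\omega)$ further calls.

The correction is exact on both sides of the threshold. It also applies to the conditional importance sampling baseline of Kholkin et al. (2026).

**Theorem 2 (Cost of the sampler).** Under Assumption 1, suppose that some $\bar\psi$ satisfies $\|\bar\psi\|_\infty\le B$ and $F(\bar\psi)\le F(\psi^*)+\eta$. Then Algorithm 1 is unbiased and $\delta$-accurate. Its cost is $\exp(O(B^3\log(B/\delta)))$, with an absolute implied constant.

Below the threshold, Proposition 1 supplies such a $\bar\psi$ with $B=O(\log(2/\delta))$.

## 5 Related Work

**Schrödinger bridge solvers.** General convergence bounds for Sinkhorn's algorithm are polynomial in the inverse accuracy (Ghosal and Nutz, 2025). Geometric rates depend on the range of the cost or on structure of the marginals (Chizat et al., 2024). The dimension-free sample bounds of Rigollet and Stromme (2025) have constants exponential in the squared diameter of the data divided by the regularization. Theorem 1(a) involves none of these quantities.

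**Matrix scaling.** The closest predecessor of Proposition 1 is due to Kwok, Lau and Ramachandran (2019). They bound the scalings of a nearly balanced matrix with a spectral gap, under a smallness condition involving the logarithm of the matrix size. Our condition is sharp and independent of size.

Proposition 2 follows the box-constrained Newton strategy of Cohen et al. (2017) and Allen-Zhu et al. (2017), whose algorithms read the whole matrix. Update (4) makes the step local. It combines clipping with ideas from multilevel preconditioning (Bramble et al., 1990) and repeated squaring (Peng and Spielman, 2014). Behnezhad et al. (2023) prove lower bounds for the related problem of computing matchings locally.

**Reward steering.** Gupta et al. (2024) and Moitra et al. (2026a,b) study the complexity of aligning a single distribution represented by a diffusion model. In that setting, tilts of bounded oscillation are always easy. Li et al. (2026) give a training-free particle method for the path law of a bridge reweighted at its endpoint. Such a reweighting does not in general preserve the source. We know of no earlier sharp threshold for tilting with the source held fixed.

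**Other tools.** The use of maximal correlation to compare events goes back at least to Witsenhausen (1975). Recursive sampling independent of the size of the state space appears in Kearns et al. (2002). Steps 2–3 adapt the rejection construction of a maximal coupling (Thorisson, 2000) to densities accessible only through coins. Dughmi et al. (2017) use coin-based sampling with entropic matchings to preserve distributions exactly. Our treatment of trained bits uses a random-deletion argument in the style of Yao (1990).

## 6 Discussion

**Potential impact.** Below the threshold, the bias of conditional tilting can be removed at inference time, using the backward model and reward values alone. Above it, the population convergence of TSBM does not guarantee that a small controller represents the limit. An efficient guarantee in that regime must use more about the data than its maximal correlation.

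**Limitations and future work.** Algorithm 1 has large constants and assumes an exact pretrained bridge, so it is not a practical method as it stands. We do not know whether its dependence on $1/\delta$ can be made polynomial. The critical curve $\rho^2e^\omega=1$ is not treated. The lower bound is a worst-case oracle bound, and its instances have exponentially many mixture components. Particular bridges may be easy far beyond the threshold, as Theorem 2 allows.

## A Proofs

### A.1 Proof of Proposition 1

Put
$$
s=2\omega+\log(64/\gamma),\qquad\tau=\gamma/16,\qquad\bar\rho=e^{-(\omega+\gamma)/2},\qquad c=\frac{\bar\rho}{1+\bar\rho}.
$$
Then $\Lambda=4s/\gamma$, $\rho(P)\le\bar\rho$ and $c\ge e^{-\omega/2}/4$. Also $e^{\omega-s}\le c\tau$ and $(1-\tau)^{-2}\le e^{\gamma/4}$. Define
$$
a(t)=p_0(\psi^*>t),\qquad b(t)=p_1(\psi^*>t),\qquad b^r(t)=p_1^r(\psi^*>t).
$$

*The tilted bridge rarely moves down.* On $E=\{\psi^*(x)>t+s,\ \psi^*(y)\le t\}$, the density in (1) is at most $e^{-s}$. Since $p_1\le e^\omega p_1^r$,
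$$
a(t+s)-b^r(t)\le\pi^r(E)\le e^{-s}\pi(E)\le\tau\min\{a(t+s),1-b^r(t)\}.
$$
Thus $(1-\tau)a(t+s)\le b^r(t)$ and $(1-\tau)(1-b^r(t))\le1-a(t+s)$. Hence
$$
\operatorname{od}(a(t+s))\le e^{\gamma/4}\operatorname{od}(b^r(t)). \tag{5}
$$

*The pretrained bridge rarely moves up.* Let $E'=\{\psi^*(x)\le t-s,\ \psi^*(y)>t\}$, and write $\alpha=1-a(t-s)$ and $\beta=b(t)$. By (1),
$$
\pi(E')\le e^{-s}\pi^r(E')\le c\tau\min(\alpha,\beta).
$$
If $\max(\alpha,\beta)\ge c$, this is at most $\tau\alpha\beta$. The definition of maximal correlation gives $\alpha\beta-\pi(E')\le\bar\rho\sqrt{\alpha(1-\alpha)\beta(1-\beta)}$. Therefore
$$
(1-\tau)^2\alpha\beta\le\bar\rho^{\,2}(1-\alpha)(1-\beta).
$$
If $\max(\alpha,\beta)<c$, the same inequality holds because $\operatorname{od}(c)=\bar\rho$. Tilting multiplies odds by at most $e^\omega$, so
$$
\operatorname{od}(b^r(t))\le e^\omega\operatorname{od}(b(t))\le e^{-3\gamma/4}\operatorname{od}(a(t-s)). \tag{6}
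$$

*Iteration.* Equations (5) and (6) give $\operatorname{od}(a(t+2s))\le e^{-\gamma/2}\operatorname{od}(a(t))$ for all real $t$. By the normalization, $\operatorname{od}(a(0))\le1$, and $\operatorname{od}(a(t))\ge1$ for $t<0$. Hence, for $t>0$,
$$
\max\{\operatorname{od}(a(t)),\ \operatorname{od}(a(-t))^{-1}\}\le e^{1/2-t/\Lambda}.
$$
For $t>s$, another use of (6) and (5) yields
$$
\operatorname{od}(b^r(t))\le e^{3/4-t/\Lambda},\qquad\operatorname{od}(b^r(-t))^{-1}\le e^{1-t/\Lambda}.
$$
Now use $p\le\operatorname{od}(p)$, $1-p\le\operatorname{od}(p)^{-1}$ and $e^{3/4}+e<5$. For $t\le s$, the asserted bound exceeds one. ∎

### A.2 Proof of Proposition 2

*Clipping.* The value $\Delta(\operatorname{clip}_a\psi)$ lies between $0$ and $\Delta\psi$. Clipping can therefore increase $e^{\Delta\psi}$ only where $\Delta\psi<0$, and the exponential is $1$-Lipschitz on $(-\infty,0]$. Consequently,
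$$
F(\operatorname{clip}_a\psi)-F(\psi)\le\int(|\psi|-a)_+\,d(2p_0+p_1+p_1^r). \tag{7}
$$
The measure on the right is at most $2e^\omega\mu$. Beyond $3B$, the penalty has slope at least $2\lambda\sinh(3B)\ge e^B-1\ge2e^\omega$. Thus clipping at $3B$ does not increase $F_\lambda$.

*Quadratic model.* The operator $L=I-T$ is self-adjoint on $L^2(\mu)$, and
$$
M\langle v,Lv\rangle=\int(\Delta v)^2e^{\Delta\psi}\,d\pi+2\lambda\int v^2\cosh\psi\,d\mu .
$$
Its spectrum lies in $[2\lambda/M,3/4]\subset[2^{-J},1]$. For $|t|\le1$ we have $t^2/3\le e^t-1-t\le t^2$. Hence, whenever $\|v\|_\infty\le1/2$,
$$
\langle g,v\rangle+\tfrac13\langle v,Lv\rangle\le\frac{F_\lambda(\psi+v)-F_\lambda(\psi)}M\le\langle g,v\rangle+\langle v,Lv\rangle. \tag{8}
$$

*Combining scales.* For $0<x\le1$,
$$
\sum_{j\ge0}2^jx(1-x)^{2^{j+1}-2}\le x\sum_{j\ge0}\ \sum_{l=2^j-1}^{2^{j+1}-2}(1-x)^l=1.
$$
The spectral theorem gives $\sum_j2^j\|L^{1/2}S_jf\|^2\le\|f\|^2$ for every $f$. By duality and Cauchy–Schwarz, any $v=\sum_jS_jv_j$ satisfies
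$$
\langle v,Lv\rangle\le\sum_j2^{-j}\|v_j\|^2. \tag{9}
$$

*Splitting into scales.* Given a bounded $h$, put $h_j=(I-T^{2^j})h$ for $j<J$, and $h_J=h$. Telescoping gives $h=\sum_jS_jh_j$. Since $T$ is sub-Markov, $\|h_j\|_\infty\le2\|h\|_\infty$. For $x\in[2^{-J},1]$,
$$
\sum_{j<J}2^{-j}\min(2^jx,1)^2+2^{-J}\le2x+2x+x.
$$
Using $1-(1-x)^{2^j}\le\min(2^jx,1)$, we obtain
$$
\sum_j2^{-j}\|h_j\|^2\le5\langle h,Lh\rangle. \tag{10}
$$

*Descent.* The functions $v_j=\operatorname{clip}_\theta(-2^{j-1}S_jg)$ minimize
$$
Q=\sum_j\bigl(\langle S_jg,v_j\rangle+2^{-j}\|v_j\|^2\bigr)
$$
under the constraints $\|v_j\|_\infty\le\theta$. They satisfy $\|\sum_jS_jv_j\|_\infty\le1/2$. By the clipping step, (8) and (9),
$$
F_\lambda(\Phi(\psi))-F_\lambda(\psi)\le M\min Q .
$$
Take $h=\frac\theta{4B}(\bar\psi-\psi)$. Then $\|h\|_\infty\le\theta$, so the functions $h_j/15$ are admissible. Equations (10) and (8), followed by convexity, give
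$$
\begin{aligned}
M\min Q&\le\frac M{15}\Bigl(\langle g,h\rangle+\tfrac13\langle h,Lh\rangle\Bigr)\\
&\le\frac{F_\lambda(\psi+h)-F_\lambda(\psi)}{15}\le\frac\theta{60B}\bigl(F_\lambda(\bar\psi)-F_\lambda(\psi)\bigr).
\end{aligned}
$$
Finally, $B>7$ implies $J+1\le12B$, which gives the bound on $\kappa$. ∎

### A.3 Proof of Proposition 3

Let $I$ be the index picked by $\mathsf{Select}(X)$, and let $Y_1$ be the first candidate. By symmetry, $Y$ has density
$$
\ell(y)=n\,\mathbb P(I=1\mid Y_1=y)
$$
with respect to $p_1$. Given $Y_1=y$, the input $X$ follows the backward kernel. The supply and demand coins therefore have means $Z\ell(y)/n$ and $Zw(y)/n$.

Let $t_1(y),t_2(y)$ be the probabilities that the two tests pass, and let $N_1,N_2$ now denote unforced counts. A binomial variable $N$ with parameters $(m,p)$ satisfies $\mathbb E[Nf(N)]=mp\,\mathbb Ef(1+N')$, where $N'$ has parameters $(m-1,p)$. Applying this to each count gives
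$$
\ell t_1=wt_2=\frac n{Zm}\,\mathbb E\min(N_1,N_2)=:c .
$$

Put $\varepsilon=1-\int c\,dp_1$. Step 2 contributes density $c$, and step 3 is reached with probability $\varepsilon$. Each iteration of step 3 stops with probability $\int(w-c)\,dp_1=\varepsilon$. If $\varepsilon>0$, that step therefore contributes density $w-c$. If $\varepsilon=0$, then $c=w$ almost everywhere. In both cases the output has law $wp_1=p_1^r$.

The unconditional expected number of iterations in step 3 is at most one. Wald's identity gives the stated cost.

Each count has standard deviation at most $\sqrt m/2$, so $c\ge\min(\ell,w)-n/(Z\sqrt m)$. Integrating and using $Z\ge e^{-\omega}$ bounds $\varepsilon$ as claimed. ∎

### A.4 Proof of Theorem 2

*Evaluating one stage.* Define the deterministic functions
$$
\psi_k(z)=\mathbb E\,\mathsf{Potential}_k(z)\in[-3B,3B].
$$
By construction, $\mathsf{Potential}_k$ is an exactly unbiased estimator of $\psi_k$. This allows the same sample size $n_0$ at every stage. We construct $\mathsf{Potential}_{k+1}$ as follows, using fresh randomness in every evaluation. All error bounds are uniform in the evaluation point.

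1. Estimate $\psi_k$ by averaging $n_0$ runs of $\mathsf{Potential}_k$. The result lies in $[-3B,3B]$ and has mean absolute error at most $3B/\sqrt{n_0}$.
2. Simulate the killed walk with these estimates. Its move and death probabilities are $1/4$-Lipschitz in each potential value. A walk of at most $2^J$ steps thus has total variation error $O(2^JB/\sqrt{n_0})$.
3. Estimate $g$ from (3), using these potential estimates, $n_0$ samples for the conditional expectation and $n_0$ samples for $Z$. The result lies in $[-1,1]$ and has mean absolute error $O(B/\sqrt{n_0})$.
4. Suppose that a function $f$ and its estimator lie in $[-1,1]$, with mean absolute error at most $\varepsilon$. Average the estimator over the endpoints of $n_0$ simulated walks of length $2^j-1$, assigning zero to killed walks. This estimates $S_jf$ with mean absolute error $\varepsilon+O(2^JB/\sqrt{n_0})$.

Apply item 4 twice in each summand of (4). The map between the two applications is $2^J$-Lipschitz, and the final clipping is $1$-Lipschitz. Hence
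$$
\|\psi_{k+1}-\Phi(\psi_k)\|_\infty=O(J4^JB/\sqrt{n_0}).
$$
Since $\eta^{-1}\le e^B$, a choice $n_0=e^{O(B)}$ makes this at most $\kappa\eta/(2M)$. One run of $\mathsf{Potential}_{k+1}$ uses $O(J2^Jn_0^4)=e^{O(B)}$ calls and runs of $\mathsf{Potential}_k$.

*Convergence.* On $\{\|\psi\|_\infty\le3B\}$, the functional $F_\lambda$ is $2M$-Lipschitz in the supremum norm. By Proposition 2, the gaps $e_k=F_\lambda(\psi_k)-F_\lambda(\bar\psi)$ satisfy
$$
e_{k+1}\le(1-\kappa)e_k+\kappa\eta,\qquad e_0\le1+4\lambda+2B\le3B .
$$
Take $K=\lceil\kappa^{-1}\log(3B/\eta)\rceil$, so that $e_K\le2\eta$. The penalty at $\bar\psi$ is at most $4e^{-B}\le\eta$. Therefore $F(\psi_K)\le F(\psi^*)+4\eta$.

Let $\widehat\pi$ have source $p_0$ and conditional law proportional to $e^{\psi_K(y)}\pi(dy\mid x)$. Its potential is obtained from $\psi_K$ by minimizing $F$ over the values on $\mathcal X$. Equation (2) gives $\mathrm{KL}(\pi^r\|\widehat\pi)\le4\eta$. By Pinsker's inequality, $\mathrm{TV}(\widehat\pi,\pi^r)\le\delta/8$.

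*Selection.* First suppose that the weights $W=e^{\psi_K}$ are known exactly, and put $\overline W=\mathbb E_\pi[W(Y)\mid x]$. By Jensen's inequality, the density of the selected candidate relative to $\widehat\pi(\cdot\mid x)$ is at least
$$
\frac{n\overline W}{W(y)+(n-1)\overline W}\ge1-\frac{e^{6B}}n .
$$
Now estimate each log-weight by $n^4$ runs of $\mathsf{Potential}_K$. The expected maximum error over the $n$ candidates is at most $3B/n$. This changes the selection law by at most $6B/n$ in total variation.

With $n=\lceil8(e^{6B}+6B)/\delta\rceil$, the law of $(X,Y)$ is thus within $\delta/4$ of $\pi^r$. Take $m=\lceil(4ne^\omega/\delta)^2\rceil$. By Proposition 3, the final output is unbiased and differs from $Y$ with probability at most $\delta/2$.

Both $n$ and $m$ are $e^{O(B)}$. The total cost is $e^{O(BK)}=\exp(O(B^3\log(B/\delta)))$. ∎

### A.5 Proof of Theorem 1(a)

Choose $\gamma\in(0,1]$ with $\rho^2e^\omega\le e^{-\gamma}$, and take $\Lambda$ from Proposition 1. Set
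$$
B=\Lambda\log(20\Lambda e^\omega/\eta),\qquad\bar\psi=\operatorname{clip}_B\psi^* .
$$
By (7), Proposition 1 and $p_1\le e^\omega p_1^r$,
$$
F(\bar\psi)-F(\psi^*)\le5(3+e^\omega)\Lambda e^{-B/\Lambda}\le\eta .
$$
Since $\Lambda\ge1$, this $B$ is admissible. Theorem 2 applies with $B=O_{\rho,\omega}(\log(2/\delta))$. ∎

### A.6 Proof of Theorem 1(b)

We build bridges whose tilts send inputs to hidden partners, and show that calls to the pretrained model almost never reveal the partner of the given input.

**Step 1: construction.** Choose $\rho_0<\rho$ so close to $\rho$ that the number $\alpha$ defined by $\operatorname{od}(\alpha)=\rho_0e^{\omega/2}$ satisfies $2\alpha-1>\delta$. Define $\beta$ by $\operatorname{od}(\alpha)\operatorname{od}(\beta)=\rho_0^2$. Then
$$
b:=\frac\beta{1-\alpha}\in(0,1),\qquad e^\omega\operatorname{od}(\beta)=\operatorname{od}(\alpha). \tag{11}
$$
Fix $\xi\in(0,b/2)$ and $\delta'$ such that $\delta<\delta'<2\alpha-1-2\xi e^\omega$. None of these constants depends on $d$.

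Let $n=\lfloor(d-1)/3\rfloor$ and $N=4^n$. We write points in $\mathbb R\times\mathbb R^{2n}\times\mathbb R^n$, with any remaining coordinates set to zero. Let $c_1,\dots,c_N$ enumerate $\{\pm1\}^{2n}/\sqrt{2n}$. Let $s=(s_1,\dots,s_N)$ be unit vectors in $\mathbb R^n$, called the *secrets*. Define
$$
x_i=n^2(2,c_i,0),\qquad y_i=(0,\tfrac45c_i,\tfrac35s_i),\qquad y_*=(1,0,0).
$$
Let $\nu$ be the following mixture of uniform distributions, all supported on unit vectors.

| Support | Total mass |
|---|---|
| $\{y_*\}$ | $1-b$ |
| $\{(0,c_i,0):i\le N\}$ | $\xi$ |
| $\{(0,0,u):u\in\mathbb S^{n-1}\}$ | $\xi$ |
| $\{y_i:i\le N\}$ | $b-2\xi$ |

The first three components form the *public part* of $\nu$. Set
$$
p_0=(1-\alpha)\delta_0+\frac\alpha N\sum_i\delta_{x_i},\qquad\pi(dy\mid x)\propto e^{x\cdot y}\nu(dy).
$$
Let $r$ be a fixed smooth function of the first coordinate, with values in $[-\omega,0]$, equal to $0$ at $0$ and to $-\omega$ at $1$. We first study this singular model, in which $\pi^r$ is the entropic optimal coupling of $p_0$ and $p_1^r$. We smooth it in Step 3.

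**Step 2: memory and tilt.** We have $x_i\cdot y_*=2n^2$, while $x_i\cdot y\le n^2$ elsewhere on the support of $\nu$. Uniformly in $i$, $y$ and $s$,
$$
\frac{d\pi(\cdot\mid x_i)}{d\nu}(y)=\frac{\mathbf 1\{y=y_*\}}{1-b}+O(e^{-n^2}).
$$
Also $\pi(\cdot\mid0)=\nu$, so $p_1\ge(1-\alpha)\nu$. It follows that $\chi^2(\pi\|p_0\otimes p_1)$ converges to its value for a $2\times2$ table with an empty cell whose row and column have masses $\alpha$ and $\beta$. That value is $\operatorname{od}(\alpha)\operatorname{od}(\beta)=\rho_0^2$. By Cauchy–Schwarz,
$$
\rho(P)^2\le\chi^2(\pi\|p_0\otimes p_1)=\rho_0^2+o(1)<\rho^2 \tag{12}
$$
for large $n$.

Next, $p_1(\{y_*\})\to1-\beta$, so (11) gives $p_1^r(\{y_*\})\to1-\alpha$. The other public components have $p_1^r$-mass at most $2\xi e^\omega+o(1)$. Since the points $x_i$ carry mass $\alpha$,
$$
\sum_{i,j}\pi^r(x_i,y_j)\ge2\alpha-1-2\xi e^\omega-o(1).
$$

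Coordinate sign changes of the cube act transitively on the labels $i$. Relabelling $x_i$, $y_i$ and $(0,c_i,0)$ simultaneously preserves all masses and all source–target inner products. By uniqueness, it preserves $\pi^r$. Comparing $\pi^r(0,y_j)$ with $\pi(0,y_j)$ then shows that $\psi^*(y_j)$ does not depend on $j$.

Given input $x_i$ and an output among the $y_j$, the label $j$ therefore has probability proportional to $e^{4n^2c_i\cdot c_j/5}$. It equals $i$ with probability $(1+e^{-4n/5})^{-2n}\to1$. For large $n$ and every $s$, we conclude that
$$
\sum_i\pi^r(x_i,y_i)>\delta'. \tag{13}
$$

**Step 3: smoothing.** Fix such an $n$. For $\epsilon>0$, convolve $p_0$ with the uniform law on the ball of radius $\epsilon$. Replace $\nu$ in the forward kernel by $\nu_\epsilon=\nu*\mathcal N(0,\epsilon I)$.

The resulting coupling has density $\varphi_1(y)/\varphi_0(x)$ relative to the Wiener endpoint law, where
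$$
\varphi_1(y)=e^{|y|^2/2}\nu_\epsilon(y),\qquad\varphi_0(x)\propto e^{-(1-\epsilon)|x|^2/2}\int e^{x\cdot u}\nu(du).
$$
These potentials have integrable logarithms, so the coupling is the endpoint law of a Schrödinger bridge. Its source has a density with bounded support. Its target has a positive bounded density with Gaussian tails. Thus Assumption 1 holds.

To check (12), write $X=A+\epsilon U$ and $Y=V+\sqrt\epsilon\,G$. Here $A$ is the source atom and $U$ is uniform on the unit ball. Given $X$, the centre $V$ has law proportional to $e^{X\cdot u}\nu(du)$, and independently $G\sim\mathcal N(\sqrt\epsilon X,I)$. The conditional density of $(V,G)$ given $(A,U)$ differs from its value at $\epsilon=0$ by a factor in
$$
\bigl[e^{-C_n\sqrt\epsilon(1+|G|)},\ e^{C_n\sqrt\epsilon(1+|G|)}\bigr],
$$
with $C_n$ independent of $s$. The same holds for the marginal density of $(V,G)$. Hence the $\chi^2$-divergence from independence of $(A,U)$ and $(V,G)$ converges to the one in (12), uniformly in $s$. By data processing, $\rho(P)\le\rho$ for all sufficiently small $\epsilon$.

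For (13), we use the following stability theorem. If two sequences of marginals on $\mathbb R^d$ converge weakly, and all the marginals and limits have finite second moments, then their entropic optimal couplings for the cost $|x-y|^2/2$ converge weakly (Ghosal, Nutz and Bernton, 2022, Theorem 1.4). Define
$$
\mathcal E_s=\bigcup_i\{(x,y):|x-x_i|<1,\ |y-y_i|<3/10\}.
$$
For all sufficiently small $\epsilon$,
$$
\pi^r(\mathcal E_s)>\delta'\qquad\text{for every }s. \tag{14}
$$
Otherwise, compactness gives counterexamples with $\epsilon_l\to0$ and $s^{(l)}\to s$. Their source and tilted target marginals converge weakly. The sets $\mathcal E_{s^{(l)}}$ eventually contain a fixed open neighbourhood of the limiting pairs $(x_i,y_i)$. The portmanteau theorem then contradicts (13).

Fix $\epsilon\le e^{-n}$ for which both conclusions hold.

**Step 4: reducing the calls.** The source and reward do not depend on $s$. A run of $P$ is a Brownian bridge to its random endpoint, so only that endpoint matters.

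A backward run from $(t,z)$ has endpoint density proportional to
$$
p_0(x)\,\varphi_0(x)^{-1}e^{-|z-x|^2/(2t)}.
$$
On the support of $p_0$, the third block of $x$ has norm at most $\epsilon$. There $\varphi_0$ is within a factor $e^{\pm\epsilon}$ of a function independent of $s$. Each backward call can therefore be simulated without the secrets, with total variation error at most $2\epsilon$.

A forward run from $(t,z)$ has endpoint density proportional to
$$
\exp\Bigl(\frac{z\cdot y}{1-t}-\frac{t|y|^2}{2(1-t)}\Bigr)\nu_\epsilon(y).
$$
This is a Gaussian mixture. Because all centres $u$ have unit norm, completing the square shows that its mixing law is
$$
\nu^\zeta(du)\propto e^{\zeta\cdot u}\nu(du),\qquad\zeta=\frac z{1-t+t\epsilon}.
$$
Given $u$, the Gaussian component is known. It thus suffices to consider samplers whose *queries* choose $\zeta$ and receive a draw from $\nu^\zeta$.

**Step 5: one query.** Write $\zeta=(\zeta^0,\zeta',\zeta'')$. Let $W_i=e^{\zeta\cdot y_i}\nu(\{y_i\})$, and let $W_0$ be the integral of $e^{\zeta\cdot u}$ over the public part.

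We use two facts about the unit sphere of $\mathbb R^n$. For a unit vector $e$, the cap $\{u\cdot e\ge1/2\}$ has measure at least $3^{-n}$, because the sphere has a $1$-net of size at most $3^n$. The cap $\{u\cdot e>1/6\}$ has measure at most $e^{-n/72}$ (Ball, 1997, Lemma 2.2).

The first fact gives
$$
W_0\ge\xi\max\bigl\{N^{-1}e^{\zeta'\cdot c_i},\ 3^{-n}e^{|\zeta''|/2}\bigr\}.
$$
If $\zeta''\cdot s_i\le|\zeta''|/6$, it follows that
$$
W_i\le\bigl(N^{-1}e^{\zeta'\cdot c_i}\bigr)^{4/5}\bigl(N^{-1}e^{|\zeta''|/2}\bigr)^{1/5}\le\xi^{-1}(3/4)^{n/5}\,W_0. \tag{15}
$$

**Step 6: adaptivity and trained bits.** Suppose that a $\delta$-accurate sampler has cost at most $e^{d/400}$ and uses $S\le e^{d/400}$ trained bits. Call a run *successful* if $(X,\widehat Y)\in\mathcal E_s$. By (14), its success probability exceeds $\delta'-\delta$ for every $s$.

Stop the sampler after $q=\lfloor e^{n/100}\rfloor$ calls, and simulate its backward calls as in Step 4. This changes the success probability by at most $e^{d/400}/q+2q\epsilon=o(1)$.

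Choose the secrets independently and uniformly. Let $\sigma(s)$ be the first trained string that maximizes the success probability, a measurable choice. Success requires an input near some $x_i$, so condition on this event. The label $i$ is uniform and independent of the secrets. Let $D$ consist of $i$ and $k-1$ other uniformly chosen labels, where $k=2^n$.

Implement each query by a race of independent exponential clocks with rates $W_0,W_1,\dots,W_N$. If clock $j\ge1$ rings first, return $y_j$. If clock $0$ rings first, draw from the tilted public part. Use the same randomness and the same string $\sigma(s)$ in three runs:

1. Keep all clocks.
2. Delete clock $i$.
3. Delete all clocks in $D$.

Call run 2 or run 3 *bad* if clock $i$ would have beaten the winner at one of its queries, or if its output is within $3/10$ of $y_i$. If run 2 is not bad, then run 1 coincides with it and fails.

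Run 2 is independent of $D\setminus\{i\}$ given $i$. With probability at least $1-qk/N$, none of its winners belongs to $D$. On this event runs 2 and 3 coincide, including their winning times.

Run 3 depends on the secrets only through $H=(\sigma(s),s_{D^c})$. For fixed $D$, independence of the secrets gives
$$
\sum_{j\in D}I(s_j;H)\le I(s_D;H)=I(s_D;\sigma(s)\mid s_{D^c})\le S\log2 .
$$
Given $D$, the label $i$ is uniform in $D$. By Pinsker's inequality, replacing $s_i$ by a fresh uniform vector, while keeping $H$ fixed, changes the probability that run 3 is bad by at most $\sqrt{S/k}$.

After this replacement, all queries and the output of run 3 are independent of $s_i$. To win a query, clock $i$ must beat clock $0$, which has probability at most $W_i/W_0$. By (15) and the second cap bound, each query contributes at most $e^{-n/72}+\xi^{-1}(3/4)^{n/5}$.

An output within $3/10$ of $y_i$ has a third block $y''$ with $y''\cdot s_i>3/10$ and $|y''|<9/10$. By the same cap bound, this has probability at most $e^{-n/72}$.

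The average success probability is therefore at most
$$
\frac{qk}N+\sqrt{\frac Sk}+(q+1)e^{-n/72}+\frac q\xi\Bigl(\frac34\Bigr)^{n/5}+o(1),
$$
which tends to zero. For large $d$, this contradicts the lower bound $\delta'-\delta>0$. ∎

**Remark (Drift evaluations).** For the Wiener reference, the two drifts are determined by $\mathbb E[X_1\mid X_t=z]$ and $\mathbb E[X_0\mid X_t=z]$. In the construction, the conditional endpoint laws are sub-Gaussian with parameter polynomial in $d$, uniformly in $(t,z)$. Averaging $e^{d/1000}$ runs estimates either expectation to within $e^{-d/3000}$, except with doubly exponentially small probability. The lower bound therefore also covers methods that make at most $e^{d/1000}$ evaluations of these expectations and tolerate errors of that size.
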